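\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\usepackage[top=2cm,bottom=2cm,left=2.2cm,right=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lazy}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nest}{N^{\mathrm{est}}_\alpha}
\newcommand{\Ntest}{N^{\mathrm{test}}_\alpha}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\word}{word}
\DeclareMathOperator{\re}{Re}

\title{\vspace{-2cm}On the price of laziness in estimation and testing problems for Markov chains}
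\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fried and Wolfer reduce inference on an irreducible Markov chain $M$ to inference on its $\alpha$-lazy version. We determine what this reduction costs in the worst case. Fix $\alpha$, and consider problems on $d$ states that can be solved from a stationary trajectory of $M$ of length $m\gtrsim\ln^2 d$. We construct an estimation problem that requires order $dm^2$ lazy steps and a testing problem that requires order $dm^2/\ln^2 d$ lazy steps. We then show that these numbers always suffice, without any mixing assumption. When $d$ is unrestricted, the price of testing is $e^{\Theta(m)}$. In particular, some tests take $O(\ln d)$ steps of an ergodic Markov chain but $d^{0.99}$ steps of its lazy version.
\end{abstract}

\section{Introduction}

Many procedures that learn or test a Markov chain from a single trajectory are analyzed under the assumption of ergodicity (e.g.\ \citet{WK19,WK20,WK21}). \citet{FW21} observed that aperiodicity can be enforced. From a trajectory of an irreducible Markov chain $M$ one can generate a trajectory of the ergodic Markov chain
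$$\lazy_\alpha(M)=\alpha I+(1-\alpha)M,\qquad \alpha\in(0,1),$$
run an existing procedure on it, and translate the answer back to $M$. Their Theorems 1.1 and 1.3 give general conditions under which the resulting sample complexity is finite. They also ask what price is paid for the detour, and they bound it for three problems. In each of these bounds, the mixing parameters of $M$ are replaced by those of $\lazy_\alpha(M)$ and a factor depending only on $\alpha$ appears.

This work is concerned with the price for general problems. Informally, the lazy trajectory shows every jump of $M$, but the loops of $M$ are mixed with artificial ones. Two states suffice to see that this matters. A chain that loops with probability $10/m$ is told apart from a chain that never loops within $m$ steps, whereas their lazy versions require order $m^2$ steps. This leads to three questions:

\begin{enumerate}
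\item[(a)] How many lazy steps are needed to do everything that $m$ steps of $M$ can do?
\item[(b)] Is the price of testing lower than the price of estimation?
\item[(c)] Is there a bound that does not depend on the number of states?
\end{enumerate}

By a \emph{problem} on $d$ states we mean a class $\M^\circ$ of irreducible Markov chains on $[d]$, a set $\Theta$ of answers and, for each $M\in\M^\circ$, a subset of $\Theta$ consisting of the correct answers. It is a \emph{testing problem} if $\Theta=\{0,1\}$. An estimation problem in the sense of \citet{FW21} has this form once the accuracy is fixed. An identity testing problem in their sense is a testing problem once the reference chain is fixed as well. Procedures may be randomized, and trajectories start from the stationary distribution.

\begin{definition}
Let $\Nest(m,d)$ be the least $N$ with the following property: every problem on $d$ states that can be solved with error probability at most $1/10$ from a trajectory of $M$ of length $m$ can be solved with error probability at most $1/3$ from a trajectory of $\lazy_\alpha(M)$ of length $N$. Define $\Ntest(m,d)$ in the same way, considering only testing problems.
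\end{definition}

The second procedure knows $\alpha$ and is otherwise arbitrary, but it sees only the lazy trajectory and not the coin tosses that produced it. This is the case for every extended solution in the sense of \citet{FW21}, so our lower bounds apply to all of them.

Throughout, $c$ and $C$ denote positive universal constants whose values may change from one occurrence to the next. Our first main result answers the question in (a).

\begin{theorem}\label{thm:est}
For all $m\geq1$ and $d\geq2$,
$$\Nest(m,d)\leq\frac{C}{1-\alpha}\,dm^2.$$
If $d\geq C$ and $\alpha m\geq C\ln d$, then
$$\Nest(m,d)\geq\frac{c\,\alpha}{1-\alpha}\,dm^2.$$
\end{theorem}

Our second main result shows that a single bit can be almost as expensive.

\begin{theorem}\label{thm:low}
If $d\geq C$ and $\alpha m\geq C\ln d$, then
$$\Ntest(m,d)\geq\frac{c\,\alpha}{1-\alpha}\,\frac{dm^2}{\ln^2d}\,\exp\left(-\frac{C\ln^2d}{\alpha m}\right).$$
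\end{theorem}

Taking $m$ to be a large multiple of $(\ln d)/\alpha$ gives the separation stated in the abstract. In both theorems the hard problems involve only ergodic Markov chains, for which laziness was unnecessary.

The exponential factor in Theorem \ref{thm:low} is bounded below as soon as $\alpha m\geq\ln^2d$. Our third main result shows that the remaining factor $\ln^2 d$ cannot be removed, which answers the question in (b).

\begin{theorem}\label{thm:up}
If $d\geq2$ and $m\geq\ln^2d$, then
$$\Ntest(m,d)\leq\frac{C}{1-\alpha}\,\frac{dm^2}{\ln^2d}.$$
\end{theorem}

Thus, for $\alpha\in[1/2,1)$, $d\geq C$ and $m\geq C\ln^2d$, we have, up to universal constants,
$$\Nest(m,d)\asymp\frac{dm^2}{1-\alpha}\qquad\text{and}\qquad\Ntest(m,d)\asymp\frac{dm^2}{(1-\alpha)\ln^2d}.$$
The same holds for any fixed $\alpha<1/2$, with constants depending on $\alpha$. Our last main result answers the question in (c) for testing.

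\begin{theorem}\label{thm:free}
If $\alpha m\geq C$, then
$$\frac{m}{1-\alpha}\,e^{c\alpha m}\leq\sup_{d\geq2}\Ntest(m,d)\leq Cm\left(\frac{1+\alpha}{1-\alpha}\right)^{2m}.$$
\end{theorem}

Hence a general quantitative form of the reduction cannot guarantee even a polynomial increase in the sample complexity, unless the bound involves the number of states. Two gaps remain. The upper and lower bounds in Theorems \ref{thm:est}--\ref{thm:up} differ by a factor $\alpha$, which matters when $\alpha\to0$. Also, for $m$ between $\ln d$ and $\ln^2d$ we do not determine $\Ntest(m,d)$ up to a constant.

\bigskip

Section \ref{sec:pre} describes Markov chains through their jumps and holding times. Section \ref{sec:main} contains the constructions and the lower bounds, and Section \ref{sec:up} contains the upper bounds. Four analytic lemmas are proved in the Appendix.

\subsection{Related literature}

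The closest work is \citet{FW21}. For learning and identity testing of the transition matrix, \citet{CDL21} handle irreducible Markov chains directly, by means of the $k$-cover time. Both works give sample complexity bounds for particular problems. Comparing two experiments over all problems at once is the point of view of \citet{LeCam64}, and the upper bound in Theorem \ref{thm:est} is a bound on his deficiency. We are not aware of earlier bounds on $\Nest$ or $\Ntest$ beyond the elementary two-state example above.

In information theory, the passage to the lazy trajectory is known as the geometric sticky channel. Its capacity was studied by \citet{Mit08} and \citet{CR19}, among others. \citet{FSM12} consider distribution estimation under repetition errors, and \citet{MSV24} consider duplication channels with Markov sources. Undoing laziness at a single state amounts to multiplying the bias of a coin by $1/(1-\alpha)$. By \citet{KO94}, this cannot be done exactly if the resulting bias is allowed to reach $1$, which here corresponds to a state without a loop. Our examples rely on such states.

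Noise is known to cause superpolynomial losses in population recovery. Estimating the probability of a $k$-bit string to constant accuracy from samples with flipped bits takes $\exp(\Theta(k^{1/3}))$ samples \citep{PSW17,DOS17}. These results concern one functional of independent samples. Theorem \ref{thm:up} concerns every bounded function of a trajectory, in which states may recur in an arbitrary pattern.

Several of our tools are borrowed. The example behind Theorem \ref{thm:low} writes a random wiretap code \citep{Wyner75} into the diagonal of a transition matrix, and its secrecy is proved by the usual channel resolvability argument \citep{HV93,Hayashi06}. The proof of Theorem \ref{thm:up} adds noise and then extrapolates back, an idea found in \citet{CS94}. The use of bounded analytic functions to control such an inversion follows \citet{MS13} and the works on population recovery just cited. Trading variance for bias in order to gain logarithmic factors is familiar from the estimation of distribution properties \citep{VV11,WY19}.

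\section{Preliminaries}\label{sec:pre}

\subsection{Jumps and loops}

We write $[d]=\{1,\ldots,d\}$, $\N_0=\{0,1,\ldots\}$ and $\beta=1-\alpha$. For a signed or complex measure $\nu$ on a countable set, $\|\nu\|$ is its $\ell_1$ norm and $\nu f$ is the integral of $f$. The total variation distance is $\TV(P,Q)=\frac12\|P-Q\|$, and $\KL$ is the Kullback--Leibler divergence.

For $\tau\geq0$, let $A(\tau)$ be the geometric distribution on $\N_0$ with mean $\tau$:
$$A(\tau)(h)=\frac1{1+\tau}\left(\frac{\tau}{1+\tau}\right)^h,\qquad\sum_{h\geq0}A(\tau)(h)z^h=\frac1{1+\tau(1-z)}.$$
If $\tau\leq\tau'$ then $A(\tau')\geq\frac{1+\tau}{1+\tau'}A(\tau)$ pointwise. Hence, for all $\tau,\tau'\geq0$,
\begin{equation}\label{eq:tv}
\TV(A(\tau),A(\tau'))\leq\frac{|\tau-\tau'|}{1+\tau}.
\end{equation}

A \emph{sojourn} is a maximal run of equal states in a trajectory, and its length is its \emph{holding time}. The states of the successive sojourns form the \emph{jump chain}. An irreducible Markov chain $M$ on $d\geq2$ states is determined by the transition matrix of its jump chain and by the numbers
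$$\tau_x=\frac{M(x,x)}{1-M(x,x)},\qquad x\in[d].$$
Given the jump chain, the sojourns are independent, and a sojourn at $x$ has holding time $1+h$, where the number of loops $h$ has law $A(\tau_x)$.

\subsection{Holding times of the lazy version}

The Markov chain $\lazy_\alpha(M)$ has the same stationary distribution and the same jump chain as $M$. Its holding time at $x$ has law $G(\tau_x)$, where $G(\tau)$ is the geometric distribution on $\{1,2,\ldots\}$ with success probability $\beta/(1+\tau)$.

Put $r=1/(1+\tau)$. Then $\KL(G(0)\|G(\tau))$ is $1/\beta$ times the divergence between Bernoulli distributions with parameters $\beta$ and $\beta r$. Bounding the latter by the $\chi^2$-divergence gives
\begin{equation}\label{eq:kl}
\KL(G(0)\,\|\,G(\tau))\leq\frac{(1-r)^2}{r(1-\beta r)}\leq\frac{\tau^2}{\alpha}.
\end{equation}
So a small $\tau$ is noticed after about $1/\tau$ sojourns of $M$, but not before about $\alpha/\tau^2$ lazy sojourns.

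\section{Main results}\label{sec:main}

In this section we prove the lower bounds. The reader may keep the following picture in mind. The states are divided into many blocks, and information is stored in the loop probabilities of each block. A single passage of $M$ through a block reveals this information. The lazy version needs many passages through the same block, and it spends the time between them in all the other blocks.

\subsection{A family of Markov chains}

Let $B,\ell\geq2$ and $\lambda\geq10^5$ be integers. The states are the triples $(b,j,s)\in[B]\times[\ell]\times\{0,1\}$. We call $b$ the \emph{block} and $j$ the \emph{stage}. The jump chain moves as follows:
\begin{enumerate}
\item[(1)] From $(b,j,0)$ it moves to $(b,j,1)$.
\item[(2)] From $(b,j,1)$ it returns to $(b,j,0)$ with probability $1-1/\lambda$. Otherwise it moves to $(b,j+1,0)$ if $j<\ell$, and to $(b',1,0)$ with $b'$ uniform in $[B]$ if $j=\ell$.
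\end{enumerate}
The moves from stage $\ell$ to stage $1$ cut a trajectory into \emph{passages}. We call every passage except the initial one \emph{complete}.

For $u\in[0,1000]^{B\times\ell}$, let $M_u$ be the Markov chain with this jump chain and with
$$\tau_{(b,j,0)}=u_{b,j}/\lambda,\qquad\tau_{(b,j,1)}=0.$$
The jump chain is irreducible and doubly stochastic. Therefore the stationary distribution $\pi$ of $M_u$ is proportional to $1+\tau_x$. In particular, $\pi$ is within $1000/\lambda\leq0.01$ of the uniform distribution in total variation, and $\pi(b,\ell,1)\leq1/(2B\ell)$.

In a complete passage through $b$, the number of sojourns at $(b,j,0)$ is geometric on $\{1,2,\ldots\}$ with mean $\lambda$. Its generating function is $y\mapsto y/(\lambda-(\lambda-1)y)$. Substituting the generating function of $A(u_{b,j}/\lambda)$, we find that under $M_u$
\begin{equation}\label{eq:loops}
\text{the numbers of loops in stages $1,\ldots,\ell$ have joint law }\bigotimes_{j=1}^\ell A(u_{b,j}).
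\end{equation}
Every passage of $M_u$, including the initial one, has expected length at most $\ell(2\lambda+\max u_{b,j})$.

The next lemma limits what a lazy trajectory can see of any one block. For a finite sequence $Z$ of states, let $n_{b,j}$ be the number of occurrences of $(b,j,0)$ in $Z$, and let $n_b=\sum_jn_{b,j}$.

\begin{lemma}\label{lem:expose}
Let $R\geq10$ be an integer with $Be^{-R\ell/4}\leq0.01$, and let
$$N\leq\frac{\ell\lambda RB^{1-1/R}}{1000\beta}.$$
There is a random finite sequence $Z$ of states, whose law does not depend on $u$, such that:
\begin{enumerate}
\item[(a)] With probability at least $0.98$, we have $n_b\leq2R\ell\lambda$ for every $b$.
\item[(b)] Attach to each term $x$ of $Z$ an independent holding time with law $G(\tau_x)$. There is a function of these data, not depending on $u$, whose law is within $0.02$ in total variation of the law of a trajectory of $\lazy_\alpha(M_u)$ of length $N$.
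\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q=\lfloor RB^{1-1/R}/10\rfloor\geq RB^{1-1/R}/20$. Let $Z$ consist of the first $Q$ passages of the jump chain started from the uniform distribution. Their blocks are independent and uniform. The probability that some block is used $R$ times or more is therefore at most
$$B\left(\frac{eQ}{RB}\right)^R\leq(e/10)^R\leq0.01.$$
Condition on the blocks, and suppose that this does not happen. Then each $n_b$ is stochastically dominated by a sum of $R\ell$ independent geometric variables with mean $\lambda$. By Chernoff's bound, such a sum exceeds $2R\ell\lambda$ with probability
$$\PP\big(\mathrm{Binomial}(2R\ell\lambda,1/\lambda)<R\ell\big)\leq e^{-R\ell/4}.$$
This proves (a).

For (b), repeat each term of $Z$ according to its holding time and take the first $N$ letters, padding arbitrarily if there are fewer. Couple this with a stationary lazy trajectory so that the initial states agree with probability at least $0.99$. A given step of the stationary lazy trajectory ends a passage with probability $\frac\beta\lambda\sum_b\pi(b,\ell,1)\leq\beta/(2\ell\lambda)$. By Markov's inequality, it ends $Q$ passages within $N$ steps with probability at most $N\beta/(2\ell\lambda Q)\leq0.01$.
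\end{proof}

\begin{remark}\label{rem:pad}
Our examples are finite classes of Markov chains on $2B\ell\leq d$ states. To obtain exactly $d$ states, add new states that move to a fixed old state. Then mix the transition matrix, with weight $\eps$, with the matrix whose entries all equal $1/d$. The resulting Markov chains are ergodic. As $\eps\to0$, their stationary distributions converge to the original ones, and so do the laws of their trajectories of any fixed length, lazy or not. All error bounds below hold with room to spare, so they are preserved for small $\eps$.
\end{remark}

\subsection{Estimation problems}

\paragraph{Proof of the lower bound in Theorem \ref{thm:est}}
Take
$$\ell=2,\qquad B=\lfloor d/4\rfloor,\qquad\lambda=\lfloor m/10^5\rfloor,\qquad R=\lfloor10^{-8}\alpha\lambda\rfloor.$$
If the constant in the assumption $\alpha m\geq C\ln d$ is large enough, then Lemma \ref{lem:expose} applies and $B^{-1/R}\geq1/2$. Consider the arrays $u$ with $u_{b,2}=0$ and $u_{b,1}\in\{0,1,1000\}$ for all $b$, and call the block $b$ \emph{middle} if $u_{b,1}=1$. Let $\M^\circ$ consist of the $M_u$ with at least $B/4$ middle blocks. The problem is to name a middle block.

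Given a trajectory of $M_u$, inspect the first $50$ complete passages, and name the block of the first one that contains exactly one loop. By \eqref{eq:loops}, each complete passage has exactly one loop and lies in a middle block with probability at least $1/16$. It has exactly one loop and lies in another block with probability at most $1/1000$. The first $51$ passages have expected total length at most $255\lambda$. The error probability with $m$ observations is thus at most
$$(15/16)^{50}+0.016+0.003<0.07.$$

We turn to the lazy version. Let the $u_{b,1}$ be independent and uniform on $\{0,1,1000\}$, and reveal the data of Lemma \ref{lem:expose}(b). Given these data, the blocks remain independent. Since geometric distributions form an exponential family, there are $t\in(0,1)$ and $\kappa>0$ such that
$$G(1/\lambda)=\kappa^{-1}G(0)^{1-t}\,G(1000/\lambda)^t$$
pointwise. By Jensen's inequality and \eqref{eq:kl},
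$$\kappa\geq\exp\big(-t\KL(G(0)\,\|\,G(1000/\lambda))\big)\geq\exp\left(-\frac{10^6}{\alpha\lambda^2}\right).$$
Let $p_0,p_1,p_{1000}$ be the likelihoods of the holding times at $(b,1,0)$ under the three values of $u_{b,1}$. On the event in Lemma \ref{lem:expose}(a) we have $n_{b,1}\leq4\cdot10^{-8}\alpha\lambda^2$, and hence
$$p_1\leq e^{0.04}\,p_0^{1-t}p_{1000}^t\leq e^{0.04}(p_0+p_{1000}).$$
On this event, whatever the holding times are, no block is middle with posterior probability greater than $0.52$.

It follows that, for $N$ as in Lemma \ref{lem:expose}, every procedure that sees $N$ lazy observations succeeds with average probability at most $0.56$. For large $d$ the prior gives $\M^\circ$ probability at least $0.99$, so the procedure has error probability more than $0.4$ on some member of $\M^\circ$. Finally, $\ell\lambda RB^{1-1/R}\geq c\alpha dm^2$.
\qed

\subsection{Testing problems}

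A test can accumulate weak evidence from all the blocks. We therefore need each block to leak much less than $1/B$, and this is achieved by a code of length proportional to $\ln d$.

\paragraph{Proof of Theorem \ref{thm:low}}
Take
$$\ell=\lceil800\ln d\rceil,\quad B=\left\lfloor\frac d{2\ell}\right\rfloor,\quad\lambda=\left\lfloor\frac m{200\ell}\right\rfloor,\quad R=\left\lfloor\frac{\alpha\lambda}{400}\right\rfloor,\quad K=\lceil e^{\ell/100}\rceil.$$
Under the assumptions of the theorem, Lemma \ref{lem:expose} applies.

Let $U_0$ and $U_1$ be two lists of $K$ words each, with all $2K$ words independent and uniform in $\{0,1\}^\ell$. Call the lists \emph{separated} if, whenever $y$ is in one list and $y'$ is in the other, there are at least $\ell/8$ indices $j$ with $y_j=1$ and $y'_j=0$. By Hoeffding's inequality, separation fails with probability at most $2K^2e^{-\ell/32}\leq1/2$. For $i\in\{0,1\}$, let $\M_i$ consist of the $M_u$ such that every row $u_b=(u_{b,1},\ldots,u_{b,\ell})$ belongs to $U_i$. If the lists are separated, then $\M_0$ and $\M_1$ are disjoint. The problem is to decide which of them contains the unknown Markov chain.

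\smallskip
\emph{The original chain.} Suppose the lists are separated. Let $b$ be the block of the first complete passage, and let $S$ be the set of stages in which this passage has a loop. Answer $0$ if the support of some word of $U_0$ contains $S$, and answer $1$ otherwise. By \eqref{eq:loops}, $S$ is a uniformly random subset of the support of $u_b$. So it lies in the support of some word of the wrong list with probability at most $K2^{-\ell/8}\leq0.01$. The first two passages have expected total length at most $6\ell\lambda\leq0.03m$. The error probability with $m$ observations is therefore at most $0.04$.

\smallskip
\emph{The lazy version.} Under hypothesis $i$, draw the rows of $u$ independently and uniformly from $U_i$. Reveal the data of Lemma \ref{lem:expose}(b), and fix a value of $Z$ for which
\begin{equation}\label{eq:goodZ}
n_b\leq2R\ell\lambda\leq\alpha\lambda^2\ell/200\qquad\text{for all }b.
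\end{equation}
The holding times at the states $(b,j,1)$ have a law that does not depend on $u$. If $u_b=y$, the other holding times in block $b$ have law
$$P_y=\bigotimes_{j=1}^\ell P_{j,y_j},\qquad\text{where }P_{j,s}=G(s/\lambda)^{\otimes n_{b,j}}.$$
Under hypothesis $i$ their law is $P^{(i)}=\frac1K\sum_{y\in U_i}P_y$. Let $\bar P=\bigotimes_j\frac12(P_{j,0}+P_{j,1})$, which is the mean of $P_y$ for a uniform word $y$. The words of $U_i$ are independent, so averaging over the list gives
$$\E\,\chi^2(P^{(i)}\,\|\,\bar P)\leq\frac1K\,\E_y\sum\frac{P_y^2}{\bar P}=\frac1K\prod_{j=1}^\ell\left(1+\frac12\sum\frac{(P_{j,0}-P_{j,1})^2}{P_{j,0}+P_{j,1}}\right),$$
where the sums run over all outcomes. Any two distributions $P,P'$ satisfy
$$\frac12\sum\frac{(P-P')^2}{P+P'}\leq\sum\big(\sqrt P-\sqrt{P'}\big)^2\leq\KL(P\,\|\,P').$$
Together with \eqref{eq:kl} and \eqref{eq:goodZ}, this yields
$$\E\,\chi^2(P^{(i)}\,\|\,\bar P)\leq\frac1K\exp\left(\frac{n_b}{\alpha\lambda^2}\right)\leq e^{-\ell/200}.$$
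Since $\TV\leq\frac12\sqrt{\chi^2}$, we get $\E\TV(P^{(0)},P^{(1)})\leq e^{-\ell/400}\leq d^{-2}$.

Given $Z$ and the lists, the blocks are independent under each hypothesis. Hence the total variation distance between the two conditional laws of all the holding times has mean at most $B/d^2\leq1/d$ over the lists. Integrate this distance over the values of $Z$ that satisfy \eqref{eq:goodZ}. Since the lists are separated with probability at least $1/2$, we can fix separated lists for which the integral is at most $2/d\leq0.01$.

By Lemma \ref{lem:expose}, the two mixture laws of a lazy trajectory of length $N$ are then within $0.01+0.02+2\cdot0.02=0.07$ of each other. So every test has error probability at least $0.46$ on some member of $\M_0\cup\M_1$. It remains to insert the bounds
$$\ell\lambda\geq cm,\qquad R\geq\frac{c\alpha m}{\ln d},\qquad B\geq\frac{cd}{\ln d},\qquad B^{-1/R}\geq\exp\left(-\frac{C\ln^2d}{\alpha m}\right)$$
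into the range of $N$ allowed by Lemma \ref{lem:expose}.
\qed

\begin{remark}
This is an identity testing problem in the sense of \citet{FW21}. The parameter of $M\in\M_i$ is $i$, the distance on $\{0,1\}$ is the discrete metric, and the reference chain is any member of $\M_0$.
\end{remark}

\paragraph{Proof of Theorem \ref{thm:free}}
For the lower bound, apply Theorem \ref{thm:low} with $d=\lfloor e^{c_0\alpha m}\rfloor$. Here $c_0$ is a constant so small that $\alpha m\geq C\ln d$ and the exponential factor is at least $d^{-1/2}$. This gives
$$\Ntest(m,d)\geq\frac m\beta\cdot\frac{c\sqrt d}{\alpha m},$$
which is at least $(m/\beta)e^{c_0\alpha m/4}$ when $\alpha m$ is large.

For the upper bound, let $f\colon[d]^m\to[0,1]$ be the probability that the given test answers $1$, and let $\phi(x)$ be the expectation of $f$ for $M$ started at $x$. For $y\in[d]^m$ and $S\subseteq[m-1]$, let $y^S\in[d]^m$ start with $y_1$, repeat its current letter at the steps in $S$, and read the next letter of $y$ at the other steps. Put
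$$\tilde f(y)=\beta^{-(m-1)}\sum_{S\subseteq[m-1]}(-\alpha)^{|S|}f(y^S),\qquad\text{so that}\quad|\tilde f|\leq\Lambda:=\left(\frac{1+\alpha}{1-\alpha}\right)^{m-1}.$$
Expanding $M=\beta^{-1}(\lazy_\alpha(M)-\alpha I)$ at each step shows that $\tilde f$ has expectation $\phi(x)$ for $\lazy_\alpha(M)$ started at $x$.

Cut a lazy trajectory into $W=\lceil25\Lambda^2\rceil$ pieces $Y^1,\ldots,Y^W$ of length $m$. The variables $\tilde f(Y^i)-\phi(Y^i_1)$ are martingale differences with variance at most $\Lambda^2$. So the average of the $\tilde f(Y^i)$ is within $1/5$ in $L_2$ of the average of the $\phi(Y^i_1)$. The latter average lies in $[0,1]$, and by stationarity its mean is the probability that the given test answers $1$. Clip the former average to $[0,1]$ and answer $1$ with this probability. The error probability is at most $1/10+1/5<1/3$.
\qed

\section{The cost of returning from the lazy version}\label{sec:up}

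In this section we prove the upper bounds in Theorems \ref{thm:est} and \ref{thm:up}. The plan is to cut a short piece out of the observed jump chain and to equip it with new loops, whose laws are learned from the rest of the trajectory. Throughout, $M$ is an arbitrary irreducible Markov chain with stationary distribution $\pi$, and $\delta=1/100$.

\subsection{Windows and samples}

Let $(Y_t)_{t\geq0}$ be a stationary trajectory of $\lazy_\alpha(M)$. Put $m'=\lceil m/(\delta^2\beta)\rceil$, let $L\geq m'$ be an integer, and put $n=\beta L$.

The number of sojourns seen by a fixed time depends on their holding times. To remove this dependence, we use half of the sojourns as a clock and the other half as data. At each state, \emph{mark} every second sojourn. The initial sojourn is unmarked, and for each other state a fair coin decides whether its first sojourn is marked. Let $0=\sigma_0<\sigma_1<\cdots$ be the times that lie in unmarked sojourns. We claim that
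\begin{equation}\label{eq:kac}
Y_{\sigma_t}\sim\pi\qquad\text{and}\qquad\E\sigma_t\leq2t\qquad\text{for all }t\geq0.
\end{equation}
Indeed, keep one bit for each state, indicating whether the current or next sojourn there is marked. The bit of $x$ is flipped whenever $x$ is left. The state together with the bits is a Markov chain, for which the product of $\pi$ and the uniform distribution is stationary. The $\sigma_t$ are its visits to a set of stationary measure $1/2$, and it starts from the stationary distribution conditioned on this set. This conditioned distribution is invariant for the chain watched on the set, and by Kac's lemma the mean return time is at most $2$. This proves \eqref{eq:kac}.

Our procedures read the trajectory up to time $\sigma_{2L}$. By \eqref{eq:kac}, a trajectory of length $\lceil4L/\delta\rceil$ is long enough except with probability $\delta$. Let $N_x$ be the number of sojourns at $x$ that have been left by time $\sigma_{2L}$. Each step is a jump with conditional probability at most $\beta$, so
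\begin{equation}\label{eq:total}
\E\sum_xN_x\leq\beta\,\E\sigma_{2L}\leq4n.
\end{equation}

Let $\F$ be the $\sigma$-field generated by the jump chain, the coins and the unmarked holding times. The $N_x$ are $\F$-measurable. Given $\F$, the marked holding times are independent, and those at $x$ have law $G(\tau_x)$. Replace each marked holding time $H$ by a sum of $H$ independent exponential variables with mean $\beta$. The result is exponential with mean $1+\tau_x$, and we call it a \emph{sample} at $x$. Thus, given $\F$, we have $\lfloor N_x/2\rfloor$ samples at each $x$, all independent.

To draw a \emph{window}, choose $t$ uniformly from $\{0,\ldots,L-1\}$, and let $w=(z_1,\ldots,z_k)$ list the states of the sojourns that meet $[\sigma_t,\sigma_{t+m'}]$. The window is determined by $t$ and $\F$. Let $v_x=v_x(w)$ be the number of indices $i<k$ with $z_i=x$. Each jump lies in at most $m'$ of the $L$ possible intervals, so
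\begin{equation}\label{eq:vx}
v_x\leq N_x\qquad\text{and}\qquad\E[v_x\mid\F]\leq\frac{m'N_x}L\leq\frac{CmN_x}n.
\end{equation}
Sums involving $v_x$ will run over the states with $v_x>0$. By \eqref{eq:total}, \eqref{eq:vx} and concavity,
\begin{equation}\label{eq:moment}
\E\sum_x\frac{v_x}{N_x^{p}}\leq Cm\left(\frac dn\right)^{p},\qquad p\in\{0,1/2,1\}.
\end{equation}

For $h\in\N_0^{k-1}$, write down $z_i$ exactly $1+h_i$ times for $i=1,\ldots,k-1$, and then repeat $z_k$ forever. Let $\word(w,h)$ be the first $m$ letters of this sequence. Finally, put $A_w=\bigotimes_{i<k}A(\tau_{z_i})$.

\begin{lemma}\label{lem:window}
Let $w$ be a window and, given $w$, let $h$ have law $A_w$. Then the law of $\word(w,h)$ is within $2\delta$ in total variation of the law of a stationary trajectory of $M$ of length $m$.
\end{lemma}

\begin{proof}
Let $z_1,z_2,\ldots$ be the whole jump chain from time $\sigma_t$ on. Draw $h_i\sim A(\tau_{z_i})$ independently for all $i$, and put $S_j=\sum_{i\leq j}(1+h_i)$. By \eqref{eq:kac} and the strong Markov property, the $z_i$ with holding times $1+h_i$ form a stationary trajectory of $M$. Its first $m$ letters equal $\word(w,h)$ if $S_k\geq m$.

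Condition on $z_1,z_2,\ldots$, and let $j$ be the least index with $\E S_j>m/\delta$. Geometric variables are memoryless, so $\E S_j\leq m+\PP(S_j>m)\,\E S_j$. Hence $\PP(S_j\leq m)\leq\delta$. Next, if $k<j$, then the first $j-1$ lazy sojourns, counted from time $\sigma_t$, last more than $m'$ steps. Their expected total length is $\E S_{j-1}/\beta\leq\delta m'$, so $\PP(k<j)\leq\delta$. Outside these two events we have $S_k\geq S_j>m$.
\end{proof}

\paragraph{Proof of the upper bound in Theorem \ref{thm:est}}
Take $L=\lceil Ddm^2/\beta\rceil$ for a large constant $D$. If $N_x\geq2$, let $\bar T_x$ be the mean of the samples at $x$ and put $\hat\tau_x=\max\{\bar T_x-1,0\}$. Otherwise put $\hat\tau_x=0$. A sample has standard deviation $1+\tau_x$, so \eqref{eq:tv} gives
$$\E\big[\TV(A(\hat\tau_x),A(\tau_x))\mid\F\big]\leq\sqrt{3/N_x}\qquad\text{whenever }N_x\geq1.$$
Draw a window $w$, draw $h$ from $\bigotimes_{i<k}A(\hat\tau_{z_i})$, and output $\word(w,h)$. By \eqref{eq:moment}, using $\hat\tau$ in place of $\tau$ changes the law of the output by at most
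$$\E\sum_xv_x\sqrt{3/N_x}\leq Cm\sqrt{d/n}\leq\delta$$
when $D$ is large. By Lemma \ref{lem:window}, we have turned $\lceil4L/\delta\rceil$ lazy observations into a sequence that is within $4\delta$ of a stationary trajectory of $M$ of length $m$. Any procedure can be run on this sequence, and its error probability grows by at most $4\delta$.
\qed

\subsection{Signed estimates of the loop distribution}

For testing we only need to estimate the expectation of a bounded function. We may therefore replace $A(\hat\tau_x)$ by a signed measure with a much smaller bias. The following quantity controls the variance that this introduces.

\begin{definition}
For a random signed measure $\nu$ on a countable set with $\E\|\nu\|^2<\infty$, let
$$\cost(\nu)=\big\|\E[\nu\otimes\nu]\big\|.$$
\end{definition}

If $|f|\leq1$ then $\E(\nu f)^2\leq\cost(\nu)$. The cost is multiplicative under tensor products of independent measures, and it does not increase when a Markov kernel is applied to $\nu$.

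The following four lemmas are proved in the Appendix. In the first two we are given $k$ independent exponential samples with mean $1+\tau$, where $\tau\geq0$ is unknown.

\begin{lemma}\label{lem:light}
For $k\geq2$ there is a signed measure $\nu$ on $\N_0$, depending only on the samples, such that $\|\E\nu-A(\tau)\|\leq C/k^2$ and $\cost(\nu)\leq1+C/k$.
\end{lemma}

This is too costly for states that occur very often in a window. For these we first thin the loops by a factor $q$.

\begin{lemma}\label{lem:thin}
For $k\geq1$ and $q\in(0,1/4]$ there is a signed measure $\nu$ on $\N_0$, depending only on $q$ and the samples, such that $\E\nu=A(q\tau)$ and $\cost(\nu)\leq1+6q^2/k$.
\end{lemma}

The thinning is then undone by analytic continuation. It is essential that the bound in part (c) below depends on neither $\tau$ nor $v$.

\begin{lemma}\label{lem:family}
For $\tau\geq0$ and $v\geq1$ there are complex measures $F_a(\tau,v)$ on $\N_0^v$, with entries analytic in $a$ on the unit disc, such that:
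\begin{enumerate}
\item[(a)] $F_0(\tau,v)=A(\tau)^{\otimes v}$.
\item[(b)] For $a\in(0,1)$, $F_a(\tau,v)$ is the image of $A((1-a)\tau)^{\otimes v}$ under a Markov kernel that does not depend on $\tau$.
\item[(c)] $\|F_a(\tau,v)\|\leq C\eps^{-3}$ whenever $\eps\in(0,1)$ and $|a|\leq1-\eps$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:extra}
For $\eps\in(0,1/4]$ and an integer $r\geq1$ there are points $a_1,\ldots,a_r\in[1-3\eps,1-\eps]$ and real numbers $\gamma_1,\ldots,\gamma_r$ with $\sum_j|\gamma_j|\leq e^{3r}$, such that every function $\phi$ analytic on the unit disc satisfies
$$\Big|\phi(0)-\sum_{j=1}^r\gamma_j\phi(a_j)\Big|\leq e^{-\eps r}\max_{|a|=1-\eps}|\phi(a)|.$$
\end{lemma}

\subsection{The sample complexity of extended tests}

\paragraph{Proof of Theorem \ref{thm:up}}
Let $f\colon[d]^m\to[0,1]$ be the probability that the given test answers $1$, and put $f_w(h)=f(\word(w,h))$. By Lemma \ref{lem:window}, it is enough to estimate the mean of $A_wf_w$ over windows $w$. We use three constants, chosen in this order: a large integer $C_1$, a small $\eta\in(0,1/8)$ and a large $D$. Take
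$$L=\left\lceil\frac{Ddm^2}{\beta\ln^2d}\right\rceil,\qquad W=\big\lceil\sqrt{Dd}\,\big\rceil,$$
and draw windows $w_1,\ldots,w_W$ with independent starting indices. Let $V_x=\sum_iv_x(w_i)$. Give each of these $V_x$ occurrences of $x$ its own set of $k_x=\lfloor N_x/(2V_x)\rfloor$ samples at $x$, all sets being disjoint.

\smallskip
\emph{Step 1: most windows are good.} Fix one of the windows, denote it by $w$, and put
$$s_x=\frac{v_x}{\sqrt{N_x}},\qquad e_x=\frac{V_x-v_x}{N_x}.$$
Call $w$ \emph{good} if
\begin{equation}\label{eq:good}
\sum_xs_x\leq\eta\ln d,\qquad\sum_x\frac{v_x}{N_x}\leq\eta,\qquad\sum_xv_xe_x\leq\eta.
\end{equation}
These conditions can be checked from the data. By \eqref{eq:moment}, the first sum has mean at most $C\ln d/\sqrt D$. The second has mean at most $C\ln^2d/(Dm)\leq C/D$. By \eqref{eq:vx} we have $\E[e_x\mid\F,w]\leq CWm/n$, so the third has mean at most $CWm^2/n\leq C/\sqrt D$. For $D$ large in terms of $\eta$, the window is therefore good with probability at least $1-\delta$.

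In Steps 2--4 we condition on $\F$ and on all the windows, and we assume that $w$ is good. If $v_x>0$, then $V_x/N_x=v_x/N_x+e_x\leq2\eta\leq1/4$. Hence
\begin{equation}\label{eq:kx}
k_x\geq2,\qquad\frac1{k_x}\leq4\left(\frac{v_x}{N_x}+e_x\right),\qquad\frac{v_x}{k_x}\leq4(s_x^2+v_xe_x).
\end{equation}
Up to the order of its coordinates, $A_w=\bigotimes_xA(\tau_x)^{\otimes v_x}$. We estimate the factors according to the size of $s_x$.

\smallskip
\emph{Step 2: the states with $s_x\leq1$.} Apply Lemma \ref{lem:light} to every occurrence of such a state. Since $v_x^2\leq N_x$ and $e_x\leq1$, the biases add up to at most
$$C\sum_{s_x\leq1}\frac{v_x}{k_x^2}\leq C\sum_{s_x\leq1}\left(\frac{v_x^3}{N_x^2}+v_xe_x^2\right)\leq C\sum_x\left(\frac{v_x}{N_x}+v_xe_x\right)\leq C\eta.$$
This is at most $\delta$ for small $\eta$. By \eqref{eq:kx} and $s_x^2\leq s_x$, the tensor product $\nu_*$ of these estimates satisfies
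\begin{equation}\label{eq:cost1}
\cost(\nu_*)\leq\exp\Big(C\sum_{s_x\leq1}(s_x+v_xe_x)\Big).
\end{equation}

\smallskip
\emph{Step 3: the states with $s_x>1$.} Divide these into the groups
$$H_g=\{x:4^g<s_x\leq4^{g+1}\},\qquad g\geq0.$$
For a nonempty group, take $a_j$ and $\gamma_j$ from Lemma \ref{lem:extra} with
$$\eps_g=2^{-g}/12,\qquad r_g=C_14^g|H_g|\leq C_1\sum_{x\in H_g}s_x.$$
Fix $j$ and put $q=1-a_j\leq2^{-g}/4$. For each $x\in H_g$, apply Lemma \ref{lem:thin} to each of the $v_x$ occurrences of $x$, take the tensor product, and apply the kernel of Lemma \ref{lem:family}(b). Let $\nu_{g,j}$ be the tensor product of the resulting measures over $x\in H_g$. Then
$$\E\nu_{g,j}=\bigotimes_{x\in H_g}F_{a_j}(\tau_x,v_x).$$
By \eqref{eq:kx}, and because $q^2s_x\leq1/4$ on $H_g$,
\begin{equation}\label{eq:cost2}
\cost(\nu_{g,j})\leq\exp\Big(24q^2\sum_{x\in H_g}(s_x^2+v_xe_x)\Big)\leq\exp\Big(6\sum_{x\in H_g}(s_x+v_xe_x)\Big).
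\end{equation}

Put $\nu_g=\sum_j\gamma_j\nu_{g,j}$. The integral of a bounded function against $\bigotimes_{x\in H_g}F_a(\tau_x,v_x)$ is analytic in $a$, because its partial sums are analytic and locally uniformly bounded. So Lemma \ref{lem:extra} applies to it, and parts (a) and (c) of Lemma \ref{lem:family} give
$$\Big\|\E\nu_g-\bigotimes_{x\in H_g}A(\tau_x)^{\otimes v_x}\Big\|\leq\left(C\,8^ge^{-C_12^g/12}\right)^{|H_g|}\leq\delta\,2^{-g-1},$$
provided that $C_1$ is a large enough universal constant. These biases add up to at most $\delta$.

\smallskip
\emph{Step 4: one window.} Let $\nu=\nu_*\otimes\bigotimes_g\nu_g$. Its factors use disjoint samples, and so they are independent. If $P_i$ are probability measures and $\|\mu_i-P_i\|\leq\xi_i$, then $\|\bigotimes\mu_i-\bigotimes P_i\|\leq\prod(1+\xi_i)-1$. Hence
\begin{equation}\label{eq:bias}
|\E\,\nu f_w-A_wf_w|\leq e^{2\delta}-1\leq3\delta.
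\end{equation}
Expand each $\nu_g$ into its terms $\gamma_j\nu_{g,j}$. This writes $\nu$ as a linear combination of tensor products of independent measures, and the absolute values of the coefficients add up to at most $\exp(3\sum_gr_g)$. By Minkowski's inequality, \eqref{eq:cost1}, \eqref{eq:cost2} and \eqref{eq:good},
\begin{equation}\label{eq:var}
\E(\nu f_w)^2\leq\exp\Big((6C_1+C)\sum_x(s_x+v_xe_x)\Big)\leq\exp\big((6C_1+C)\,\eta\,(1+\ln d)\big)\leq\sqrt d,
\end{equation}
provided that $\eta$ is small enough.

\smallskip
\emph{Step 5: the test.} Let $\hat p_i$ be the estimate $\nu f_w$ for $w=w_i$ if this window is good, and let $\hat p_i=0$ otherwise. Clip $\frac1W\sum_i\hat p_i$ to $[0,1]$ and answer $1$ with this probability.

Given $\F$ and the windows, the $\hat p_i$ are independent. By \eqref{eq:var}, their average has conditional variance at most $\sqrt d/W\leq D^{-1/2}$, which is at most $\delta^2$ for large $D$. Together with Step 1 and \eqref{eq:bias}, this gives
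$$\E\Big|\frac1W\sum_i\hat p_i-\frac1W\sum_iA_{w_i}f_{w_i}\Big|\leq5\delta.$$
The second average lies in $[0,1]$, so clipping does not increase this error. We lose a further $2\delta$ in Lemma \ref{lem:window}, and $\delta$ by stopping after $\lceil4L/\delta\rceil$ observations. The probabilities that the new test and the given test answer $1$ thus differ by at most $8\delta<1/3-1/10$, for every irreducible $M$.
\qed

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:light}}

We use Richardson extrapolation. Put $\mu=1+\tau$. The map
$$U(y)=\big(y^{-1}(1-y^{-1})^h\big)_{h\geq0}$$
is analytic from the half-plane $\re y>1/2$ to $\ell_1$, and $U(\mu)=A(\tau)$. Its norm is
$$\|U(y)\|=\frac1{|y|-|y-1|}=\frac{|y|+|y-1|}{2\re y-1}.$$
This is at most $C$ on every disc $|y-y_0|\leq y_0/6$ with real $y_0\geq3/4$. By Cauchy's estimates, $\|U^{(i)}(y)\|\leq Cy^{-i}$ for real $y\geq3/4$ and $0\leq i\leq4$.

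Let $\tilde U(y)=U(\max\{y,3/4\})$. For all $y\geq0$,
$$\|\tilde U(y)-U(\mu)\|\leq C\Big|\frac y\mu-1\Big|,\qquad\Big\|\tilde U(y)-\sum_{i=0}^3\frac{U^{(i)}(\mu)}{i!}(y-\mu)^i\Big\|\leq C\Big|\frac y\mu-1\Big|^4.$$
For $|y/\mu-1|\leq1/4$ this is Taylor's theorem, and otherwise each term can be bounded separately.

Let $\bar T_j$ be the mean of the first $j$ samples. The first four moments of $\bar T_j/\mu-1$ are $0$, $1/j$, $2/j^2$ and $O(j^{-2})$. Hence
$$\Big\|\E\tilde U(\bar T_j)-U(\mu)-\frac{\mu^2U''(\mu)}{2j}\Big\|\leq\frac C{j^2},\qquad\E\|\tilde U(\bar T_j)-U(\mu)\|^2\leq\frac Cj.$$
Take $j=\lfloor k/2\rfloor$ and $\nu=2\tilde U(\bar T_{2j})-\tilde U(\bar T_j)$. The terms with $U''$ cancel, which gives the bound on the bias. Moreover,
$$\cost(\nu)\leq\|\E\nu\|^2+\E\|\nu-\E\nu\|^2\leq1+C/k.$$
\qed

\subsection{Proof of Lemma \ref{lem:thin}}

First let $k=1$, and denote the sample by $T$. With $s=q(1-z)$, let $\nu$ be the sequence of Taylor coefficients in $z$ of the Laguerre generating function
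$$\Phi(z)=\frac1{1-s}\exp\left(-\frac{Ts}{1-s}\right).$$
This function is analytic for $|z|<3$. On the unit circle we have $|s|\leq1/2$ and $\re s=q|1-z|^2/2\geq|s|^2$, so that $\re\frac s{1-s}\geq0$. Thus $|\Phi|\leq2$ and $|\Phi'|\leq C(1+T)$ there. By Parseval's identity and the Cauchy--Schwarz inequality, $\|\nu\|\leq C(1+T)$. In particular $\E\|\nu\|^2<\infty$.

We have $\E e^{-\zeta T}=1/(1+(1+\tau)\zeta)$ for $\re\zeta\geq0$. Therefore $\E\Phi(z)=1/(1+\tau s)$ on the unit circle, that is, $\E\nu=A(q\tau)$. In the same way, with $s'=q(1-z')$, the generating function of $\E[\nu\otimes\nu]$ is
$$\E\,\Phi(z)\Phi(z')=\frac1{1+\tau(s+s')-(1+2\tau)ss'}=\frac1{1+b'(1-z)+b'(1-z')+b(1-zz')},$$
where $b=q^2(1+2\tau)>0$ and $b'=q\tau-b\geq-q^2$. This equals
$$\int_0^\infty e^{-y}\,e^{-yb'(1-z)}\,e^{-yb'(1-z')}\,e^{-yb(1-zz')}\,dy.$$
The coefficients of the last factor have $\ell_1$ norm $1$. Those of each of the two factors before it have $\ell_1$ norm $e^{y(|b'|-b')}\leq e^{2q^2y}$. Hence
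$$\cost(\nu)\leq\frac1{1-4q^2}\leq1+6q^2.$$

For general $k$, let $\bar\nu$ be the average of the $k$ independent copies of $\nu$ obtained from the $k$ samples. Then
$$\E[\bar\nu\otimes\bar\nu]=\Big(1-\frac1k\Big)A(q\tau)^{\otimes2}+\frac1k\,\E[\nu\otimes\nu],$$
which has norm at most $1+6q^2/k$.
\qed

\subsection{Proof of Lemma \ref{lem:family}}

For $|a|<1$ and $\theta\geq0$, define the numbers $p_k(\theta)$, which are analytic in $a$, by
$$\sum_{k\geq0}p_k(\theta)z^k=e^{-\theta\psi(z)},\qquad\psi(z)=\frac{(1-a)(1-z)}{1-az}.$$
Let $\Gamma$ be a sum of $v$ independent exponential variables with mean $1$. Define $F_a(\tau,v)$ by spreading the mass $\E\,p_k(\tau\Gamma)$ uniformly over the vectors in $\N_0^v$ with sum $k$.

The sum of $v$ independent variables with law $A(\tau)$ is a Poisson variable with random mean $\tau\Gamma$, and given the sum their vector is uniform. This proves (a). For $a\in(0,1)$ we have
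$$\psi(z)=(1-a)\left(1-\frac{(1-a)z}{1-az}\right).$$
So $p(\theta)$ is the law of a sum of $\mathrm{Poisson}((1-a)\theta)$ independent geometric variables on $\{1,2,\ldots\}$ with success probability $1-a$. The kernel in (b) therefore adds up the coordinates, replaces each unit by such a geometric variable, and spreads the total uniformly.

For (c), it suffices to show that $\sum_k|p_k(\theta)|\leq C\eps^{-3}$ for all $\theta\geq0$. This also justifies taking the expectation over $\Gamma$. We use Carlson's method of bounding an $\ell_1$ norm by two $\ell_2$ norms. Since $1/\psi(z)=1/(1-z)+a/(1-a)$, on the unit circle we have
$$\re\psi(z)=\frac{(1-|a|^2)\,|1-z|^2}{2|1-az|^2}\geq\frac{\eps|1-z|^2}8.$$
Also, on the unit circle,
$$|1+z\psi'(z)|=\left|\frac{(1-z)(1-a^2z)}{(1-az)^2}\right|\leq\frac{2|1-z|}{\eps^2}.$$
The sequence $(k-\theta)p_k(\theta)$ has generating function $-\theta(1+z\psi'(z))e^{-\theta\psi(z)}$. By Parseval's identity,
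\begin{align*}
\sum_k|p_k(\theta)|^2&\leq\frac1{2\pi}\int_{-\pi}^{\pi}e^{-c\theta\eps t^2}\,dt\leq C\eps^{-1/2}(1+\theta)^{-1/2},\\
\sum_k(k-\theta)^2|p_k(\theta)|^2&\leq\frac{C\theta^2}{\eps^4}\int_{-\pi}^{\pi}t^2e^{-c\theta\eps t^2}\,dt\leq C\eps^{-11/2}\theta^{1/2}.
\end{align*}
Put $\omega_k=1+\theta+(k-\theta)^2$, so that $\sum_k\omega_k^{-1}\leq C(1+\theta)^{-1/2}$. The Cauchy--Schwarz inequality gives
$$\Big(\sum_k|p_k(\theta)|\Big)^2\leq\sum_k\omega_k^{-1}\sum_k\omega_k|p_k(\theta)|^2\leq C\eps^{-11/2}\leq C\eps^{-6}.$$
\qed

\subsection{Proof of Lemma \ref{lem:extra}}

We interpolate with a Blaschke product. The map $a(\xi)=(1-\eps)\frac{1-\xi}{1+\xi}$ sends the right half-plane onto the disc $|a|<1-\eps$, and $a(1)=0$. Put
$$\xi_j=\frac{j\eps}r,\qquad a_j=a(\xi_j)\in[1-3\eps,1-\eps],\qquad\Pi(\xi)=\prod_{j=1}^r\frac{\xi-\xi_j}{\xi+\xi_j}.$$
Then $|\Pi|=1$ on the imaginary axis, and $0<\Pi(1)\leq\exp(-2\sum_j\xi_j)\leq e^{-\eps r}$. Consider the function
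$$\xi\mapsto\frac{2\,\Pi(1)\,\phi(a(\xi))}{\Pi(\xi)(\xi^2-1)},$$
which is $O(|\xi|^{-2})$ at infinity in the closed right half-plane. Its residue at $1$ is $\phi(0)$. Its residue at $\xi_j$ is $-\gamma_j\phi(a_j)$, where
$$\gamma_j=\frac{2\,\Pi(1)}{(1-\xi_j^2)\,\Pi'(\xi_j)}.$$
By the residue theorem,
$$\Big|\phi(0)-\sum_j\gamma_j\phi(a_j)\Big|\leq\frac1{2\pi}\int_{-\infty}^\infty\frac{2\,\Pi(1)}{1+y^2}\,dy\cdot\max_{|a|=1-\eps}|\phi(a)|\leq e^{-\eps r}\max_{|a|=1-\eps}|\phi(a)|.$$
Finally,
$$\frac1{|\Pi'(\xi_j)|}=2\xi_j\prod_{i\neq j}\frac{i+j}{|i-j|}=\xi_j\,\frac{(r+j)!}{j!\,j!\,(r-j)!}\leq\xi_j\,3^{r+j}.$$
Since $\xi_j\leq1/4$, we get $|\gamma_j|\leq9^r$, and so $\sum_j|\gamma_j|\leq r9^r\leq e^{3r}$.
\qed

\begin{thebibliography}{99}

\bibitem[Chan et~al.(2021)]{CDL21}
S.~O. Chan, Q.~Ding and S.~H. Li.
Learning and testing irreducible Markov chains via the $k$-cover time.
In \emph{Algorithmic Learning Theory}, 2021.

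\bibitem[Cheraghchi and Ribeiro(2019)]{CR19}
M.~Cheraghchi and J.~Ribeiro.
Sharp analytical capacity upper bounds for sticky and related channels.
\emph{IEEE Transactions on Information Theory}, 65, 2019. arXiv:1806.06218.

\bibitem[Cook and Stefanski(1994)]{CS94}
J.~R. Cook and L.~A. Stefanski.
Simulation-extrapolation estimation in parametric measurement error models.
\emph{Journal of the American Statistical Association}, 89, 1994.

\bibitem[De et~al.(2017)]{DOS17}
A.~De, R.~O'Donnell and R.~Servedio.
Sharp bounds for population recovery.
arXiv preprint, 2017.

\bibitem[Farnoud et~al.(2012)]{FSM12}
F.~Farnoud, N.~P. Santhanam and O.~Milenkovic.
Alternating Markov chains for distribution estimation in the presence of errors.
arXiv:1202.0925, 2012.

\bibitem[Fried and Wolfer(2021)]{FW21}
S.~Fried and G.~Wolfer.
On the $\alpha$-lazy version of Markov chains in estimation and testing problems.
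arXiv:2105.09536, 2021.

\bibitem[Han and Verd\'u(1993)]{HV93}
T.~S. Han and S.~Verd\'u.
Approximation theory of output statistics.
\emph{IEEE Transactions on Information Theory}, 39, 1993.

\bibitem[Hayashi(2006)]{Hayashi06}
M.~Hayashi.
General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel.
\emph{IEEE Transactions on Information Theory}, 52, 2006.

\bibitem[Keane and O'Brien(1994)]{KO94}
M.~S. Keane and G.~L. O'Brien.
A Bernoulli factory.
\emph{ACM Transactions on Modeling and Computer Simulation}, 4, 1994.

\bibitem[Le~Cam(1964)]{LeCam64}
L.~Le~Cam.
Sufficiency and approximate sufficiency.
\emph{Annals of Mathematical Statistics}, 35, 1964.

\bibitem[McBain et~al.(2024)]{MSV24}
B.~McBain, J.~Saunderson and E.~Viterbo.
On noisy duplication channels with Markov sources.
arXiv:2405.05555, 2024.

\bibitem[Mitzenmacher(2008)]{Mit08}
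M.~Mitzenmacher.
Capacity bounds for sticky channels.
\emph{IEEE Transactions on Information Theory}, 54, 2008.

\bibitem[Moitra and Saks(2013)]{MS13}
A.~Moitra and M.~Saks.
A polynomial time algorithm for lossy population recovery.
In \emph{Foundations of Computer Science}, 2013.

\bibitem[Polyanskiy et~al.(2017)]{PSW17}
Y.~Polyanskiy, A.~T. Suresh and Y.~Wu.
Sample complexity of population recovery.
In \emph{Conference on Learning Theory}, 2017. arXiv:1702.05574.

\bibitem[Valiant and Valiant(2011)]{VV11}
G.~Valiant and P.~Valiant.
The power of linear estimators.
In \emph{Foundations of Computer Science}, 2011.

\bibitem[Wolfer and Kontorovich(2019)]{WK19}
G.~Wolfer and A.~Kontorovich.
Estimating the mixing time of ergodic Markov chains.
In \emph{Conference on Learning Theory}, 2019. arXiv:1902.01224.

\bibitem[Wolfer and Kontorovich(2020)]{WK20}
G.~Wolfer and A.~Kontorovich.
Minimax testing of identity to a reference ergodic Markov chain.
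In \emph{Artificial Intelligence and Statistics}, 2020. arXiv:1902.00080.

\bibitem[Wolfer and Kontorovich(2021)]{WK21}
G.~Wolfer and A.~Kontorovich.
Statistical estimation of ergodic Markov chain kernel over discrete state space.
\emph{Bernoulli}, 27, 2021. arXiv:1809.05014.

\bibitem[Wu and Yang(2019)]{WY19}
Y.~Wu and P.~Yang.
Chebyshev polynomials, moment matching, and optimal estimation of the unseen.
\emph{Annals of Statistics}, 47, 2019.

\bibitem[Wyner(1975)]{Wyner75}
A.~D. Wyner.
The wire-tap channel.
\emph{Bell System Technical Journal}, 54, 1975.

\end{thebibliography}

\end{document}
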